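\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Linf}{\mathcal{L}^\infty}
\newcommand{\M}{\mathcal{M}^\infty}
\newcommand{\ep}{\varepsilon}
\newcommand{\Qs}{\mathcal{Q}_\ep}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\newcommand{\rfunc}{\overline{R}^S}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Robust Elicitable Functionals: An Elementary Proof of\\
Representation, Existence and Uniqueness}
\author{Claude}
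\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecast that is optimal under one model may score badly under a nearby one. The robust
elicitable functional of Miao and Pesenti guards against this by minimising the largest expected
score over a Kullback-Leibler ball. Their main results identify the extremal measure as an
exponential tilt on the boundary of the ball, and give conditions under which the functional
exists and is unique. We prove these results from one short lemma, which says when a random
variable has uniformly negative expectation over the ball. Applied to the centred score, to chord
slopes of the score, and to its convexity gap, the lemma gives the boundary property, existence,
and uniqueness, respectively. The proofs use no derivatives, no duality theorem and no compactness
of the ball. They also show that four hypotheses of the original existence and uniqueness theorem
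can be removed.
\end{abstract}

\section{Introduction}

Many risk measures, among them the mean, quantiles and expectiles, minimise an expected score.
Such functionals are called elicitable, and competing forecasts of them can be ranked by their
realised scores \citep{Gneiting2011}. The expectation is taken under a model $\PP$ that is rarely
known exactly. For this reason, \citet{MiaoPesenti2024} introduce the robust elicitable functional
(REF) of a loss $Y$,
\begin{equation}\label{eq:REF}
  \rfunc(Y):=\argmin_{z\in\A}\;\sup_{\Q\in\Qs}\;\E^\Q[S(z,Y)]\,,
\end{equation}
where $S$ is a scoring function, $\A$ is the set of permitted forecasts, and $\Qs$ is the
Kullback-Leibler (KL) ball of radius $\ep$ around $\PP$. Their Theorem~1 solves the inner problem
of \eqref{eq:REF}, and their Theorem~2 gives existence and uniqueness for the outer problem. We
prove both.

The inner problem has a long history in risk management and distributionally robust optimisation.
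Its value is the entropic value-at-risk of \citet{AhmadiJavid2012}, evaluated at the score.
\citet{BreuerCsiszar2013,BreuerCsiszar2016} solve it with the theory of exponential families, and
give the exact condition on the mass at the essential supremum under which the solution is an
exponential tilt. \citet{HuHong2013} and \citet{AhmadiJavidPichler2017} work with the
one-dimensional dual problem. \citet{MiaoPesenti2024} derive the tilt from an Euler-Lagrange
equation, differentiate the cumulant generating function twice, and compute the limit of the
divergence along the tilts in a separate lemma.

For the outer problem, the only proof we know is that of \citet{MiaoPesenti2024}. It
differentiates the value of the inner problem by the saddle-point envelope theorem of
\citet{MilgromSegal2002}. It then introduces a family of auxiliary functionals, elicited by the
scores $e^{vS}$, and studies the sign of the derivative through their oriented identification
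functions, which are supplied by \citet{SteinwartEtAl2014}. Convexity of the outer problem is well
known, see e.g.\ \citet[Theorem~2]{AhmadiJavidFallahTafti2019}, and for closed $\A$ existence
follows from the usual argument with a minimising sequence. However, action domains such as
$(0,1)$ are not closed, and one has to show that a minimising sequence cannot run to a missing
endpoint.

Our contribution is to observe that three of the tasks above are the same. To show that the KL
constraint binds, that a minimising sequence does not escape, and that the minimiser is unique, it
suffices each time to show that one random variable has negative expectation uniformly over $\Qs$.
Lemma~\ref{lem} does this with Gibbs' inequality and bounded convergence. For the inner problem
the saving is modest: we keep the classical verification that the tilt is optimal, and remove the
calculus and the limit computation that locate it. For the outer problem the lemma replaces the
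envelope theorem, the auxiliary functionals and the identification functions, and the solution of
the inner problem is no longer needed. The resulting theorem is also stronger. Differentiability
of the score is reduced to continuity, and we drop the integrability of its derivative, the upper
bound on $\ep$, and the requirement that every $\E[e^{vS(\cdot,Y)}]$ have a single minimiser.

Section~\ref{sec:main} fixes the setting and contains the complete proofs.
Section~\ref{sec:scope}, on which the proofs do not depend, compares the hypotheses with the
original ones and gives two examples showing why they are needed.

\section{Elicitability under Kullback-Leibler uncertainty}\label{sec:main}

We first recall the definitions and prove the lemma. We then treat the inner and the outer problem
in turn.

\subsection{Scoring functions and the uncertainty set}

On a probability space $(\Omega,\mathfrak F,\PP)$, write $\Linf$ for the essentially bounded
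random variables (rvs) and $\M$ for the set of their distributions. In particular, $\M$ contains
every point mass. Expectations without a superscript are taken under $\PP$.

\begin{definition}[Strictly consistent scoring function]\label{def:score}
Let $\A\subseteq\R$, and let the functional $R$ assign a non-empty set $R(F)\subseteq\A$ to each
$F\in\M$. A measurable $S\colon\A\times\R\to[0,\infty)$ is a \textbf{strictly consistent scoring
function} for $R$ if, for each $F\in\M$, the expected score $z\mapsto\int S(z,y)\,dF(y)$ is finite
on $\A$ and its set of minimisers is $R(F)$.
\end{definition}

Finiteness of expected scores is the usual convention \citep{FisslerZiegel2016}. It is tacit in
\citet{MiaoPesenti2024}, and neither theorem holds without it, see Example~\ref{ex:finite}. It
implies that $S(z,Y)\in\Linf$ for all $z\in\A$ and $Y\in\Linf$. Indeed, otherwise there are
disjoint events $B_1,B_2,\dots$ of positive probability and numbers $|y_n|\le\|Y\|_\infty$ with
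$S(z,y_n)\ge1/\PP(B_n)$, and the bounded rv $\sum_n y_n\mathbf 1_{B_n}$ has infinite expected
score.

The KL divergence is $\KL{\Q}{\PP}:=\E^\Q[\log\frac{d\Q}{d\PP}]$ for $\Q\ll\PP$, and $+\infty$
otherwise. By Jensen's inequality it is non-negative and vanishes only when the two measures agree
(Gibbs' inequality).

\begin{definition}[Robust elicitable functional]
For $\ep\in[0,\infty)$ and $X\in\Linf$, let
\[
  \Qs:=\{\Q \mid \KL{\Q}{\PP}\le\ep\}
  \qquad\text{and}\qquad
  \rho(X):=\sup_{\Q\in\Qs}\E^\Q[X]\,.
\]
The \textbf{REF} $\rfunc(Y)$ of $Y\in\Linf$ is the set of minimisers over $\A$ of
$J(z):=\rho\big(S(z,Y)\big)$.
\end{definition}

As a supremum of expectations, $\rho$ is subadditive and positively homogeneous. For $X\in\Linf$
and $\eta\ge0$, put $K_X(\eta):=\log\E[e^{\eta X}]$ and define the tilt $\Q^\eta$ by
$\frac{d\Q^\eta}{d\PP}:=e^{\eta X-K_X(\eta)}$. Take the $\Q$-expectation of
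$\log\frac{d\Q}{d\PP}-\log\frac{d\Q^\eta}{d\PP}$, whose second term is bounded. This gives the
classical identity \citep[see e.g.][]{Csiszar1975}
\begin{equation}\label{eq:gibbs}
  \KL{\Q}{\PP}-\eta\,\E^\Q[X]+K_X(\eta)=\KL{\Q}{\Q^\eta}\ge0
  \qquad\text{for all }\Q\ll\PP\,.
\end{equation}

\begin{lemma}[Uniform negativity]\label{lem}
Let $X_1\ge X_2\ge\cdots$ be rvs in $\Linf$ whose limit $X$ takes values in $[-\infty,0]$ almost
surely and satisfies $\PP(X=0)<e^{-\ep}$. Then $\rho(X_n)<0$ for some $n$.
\end{lemma}

\begin{proof}
By bounded convergence, used twice,
\[
  \lim_{\eta\to\infty}\,\lim_{n\to\infty}\E[e^{\eta X_n}]
  =\lim_{\eta\to\infty}\E[e^{\eta X}]=\PP(X=0)<e^{-\ep}\,.
\]
Hence $K_{X_n}(\eta)<-\ep$ for some $\eta>0$ and some $n$. By \eqref{eq:gibbs},
$\eta\,\rho(X_n)\le\ep+K_{X_n}(\eta)<0$.
\end{proof}

We apply the lemma to a single rv by taking a constant sequence. That case is an instance of the
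known monotonicity properties of the entropic value-at-risk, see
\citet[Theorem~1 and Remark~4]{AhmadiJavidFallahTafti2019}. The general case could also be deduced
from it and the weak compactness of $\Qs$ in $L^1$, a property pointed out in this context by
\citet{Delbaen2015}. The proof above needs neither fact.

\subsection{The inner problem}

The following condition combines the two cases of Assumption~1 in \citet{MiaoPesenti2024} into one
inequality.

\begin{assumption}[Size of the tolerance]\label{asm}
For all $z\in\A$, we have $\PP\big(S(z,Y)=\esssup S(z,Y)\big)<e^{-\ep}$.
\end{assumption}

\begin{theorem}[Representation]\label{thm:rep}
Let $S$ be a strictly consistent scoring function, let $Y\in\Linf$, and let Assumption~\ref{asm}
hold. Define $\Q_z^\eta$ by $\frac{d\Q_z^\eta}{d\PP}:=e^{\eta S(z,Y)}/\E[e^{\eta S(z,Y)}]$. For
each $z\in\A$, the equation $\KL{\Q_z^\eta}{\PP}=\ep$ has exactly one root $\eta^*(z)\ge0$, and
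$\Q_z^{\eta^*(z)}$ is the only maximiser of $\E^\Q[S(z,Y)]$ over $\Qs$. Consequently,
\[
  \rfunc(Y)=\argmin_{z\in\A}\;
  \frac{\E\big[S(z,Y)\,e^{\eta^*(z)S(z,Y)}\big]}{\E\big[e^{\eta^*(z)S(z,Y)}\big]}\,.
\]
\end{theorem}

\begin{proof}
Fix $z$ and let $X:=S(z,Y)-\esssup S(z,Y)$, whose tilts are $\Q^\eta=\Q_z^\eta$. By
Assumption~\ref{asm}, $X$ is not almost surely constant, so different values of $\eta$ give
different tilts. This settles the case $\ep=0$, where $\Qs=\{\PP\}=\{\Q^0\}$.

Let $\ep>0$. Taking $\Q=\Q^\eta$ in \eqref{eq:gibbs} gives
\begin{equation}\label{eq:tilt}
  \KL{\Q^\eta}{\PP}=\eta\,\E^{\Q^\eta}[X]-K_X(\eta)\,.
\end{equation}
This quantity is non-negative, so
\[
  \E^{\Q^\eta}[X]\ \ge\ \frac{K_X(\eta)}{\eta}=\log\|e^X\|_{L^\eta}
  \ \longrightarrow\ \log\|e^X\|_{L^\infty}=0\qquad\text{as }\eta\to\infty\,.
\]
But $\rho(X)<0$ by Lemma~\ref{lem}, hence $\Q^\eta\notin\Qs$ for large $\eta$. Since
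\eqref{eq:tilt} vanishes at $\eta=0$ and is continuous in $\eta$ by bounded convergence, it equals
$\ep$ for some $\eta>0$.

For any such root $\eta$ and any $\Q\in\Qs$, Equations \eqref{eq:gibbs} and \eqref{eq:tilt} yield
\[
  \eta\,\big(\E^{\Q^\eta}[X]-\E^\Q[X]\big)=\KL{\Q}{\Q^\eta}+\big(\ep-\KL{\Q}{\PP}\big)\,,
\]
which is strictly positive unless $\Q=\Q^\eta$. Thus $\Q^\eta$ is the only maximiser. In
particular, all roots give the same tilt, so there is only one root.
\end{proof}

\subsection{Existence and uniqueness}

Convexity in $z$ presupposes that $\A$ is an interval. It may be open, closed or half-open, and
bounded or unbounded.

\begin{theorem}[Existence and uniqueness]\label{thm:ex}
Let $S$ be a strictly consistent scoring function such that $S(\cdot,y)$ is continuous and
strictly convex on the interval $\A$ for every $y$. Then, for every $Y\in\Linf$ and every
$\ep\in[0,\infty)$, the REF $\rfunc(Y)$ consists of exactly one point.
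\end{theorem}

\begin{proof}
\underline{Part 1: existence.}
Each map $z\mapsto\E^\Q[S(z,Y)]$ is lower semicontinuous by Fatou's lemma, and hence so is their
supremum $J$. Suppose that $J$ has no minimiser, and choose $z_n\in\A$ such that $J(z_n)$
decreases strictly to $\inf J$. Passing to a monotone subsequence, and replacing $z$ by $-z$ if
necessary, we may assume that $z_1<z_2<\cdots$. The limit of this sequence is not in $\A$, as it
would be a minimiser. Since $\A$ is an interval, $z_n$ eventually exceeds any given point of $\A$.

Consider the negated chord slopes
\[
  X_n:=\frac{S(z_n,Y)-S(z_{n+1},Y)}{z_{n+1}-z_n}\in\Linf\,.
\]
Convexity gives $X_1\ge X_2\ge\cdots$. By Definition~\ref{def:score} for the point mass at $y$,
the function $S(\cdot,y)$ has a minimiser in $\A$, and by strict convexity it increases strictly
to the right of that minimiser. Thus, for each $\omega$, $X_n(\omega)$ is eventually negative, and
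so $\lim_n X_n<0$. Lemma~\ref{lem} provides an $n$ with $\rho(X_n)<0$. Then
\[
  J(z_n)\le J(z_{n+1})+(z_{n+1}-z_n)\,\rho(X_n)<J(z_{n+1})\,,
\]
which contradicts the choice of the sequence.

\underline{Part 2: uniqueness.}
Let $u\ne v$ be points of $\A$ with midpoint $m$. By strict convexity,
$X:=S(m,Y)-\frac12S(u,Y)-\frac12S(v,Y)<0$, so $\rho(X)<0$ by Lemma~\ref{lem}. Therefore
\[
  J(m)\le\tfrac12J(u)+\tfrac12J(v)+\rho(X)<\tfrac12J(u)+\tfrac12J(v)\,,
\]
and $u$ and $v$ cannot both be minimisers.
\end{proof}

\section{Role of the hypotheses}\label{sec:scope}

In this section we relate the two theorems to their original versions, and show by example what
goes wrong outside their setting.

\subsection{Comparison with the original statements}

Theorem~\ref{thm:rep} is Theorem~1 of \citet{MiaoPesenti2024}, with the uniqueness of the extremal
measure made explicit. Theorem~\ref{thm:ex} contains both parts of their Theorem~2. That result
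assumes in addition Assumption~\ref{asm}, continuous differentiability in $z$, and
$\int_\A|\frac{\partial}{\partial z}S(z,y)|\,dz<\infty$ for $y$ in the support of $Y$. For
uniqueness, it further assumes that $\argmin_z\E[e^{vS(z,Y)}]$ is a singleton for all $v>0$.

Removing the integral condition has a practical consequence. A strictly convex function with a
minimiser is unbounded on any unbounded interval, so the condition forces $\A$ to be bounded.
Theorem~\ref{thm:ex} also covers the squared loss and the expectile scores
$|\mathbf 1_{\{y\le z\}}-\tau|(z-y)^2$, $\tau\in(0,1)$, on $\A=\R$.

\begin{remark}[Multivariate and unbounded scores]\label{rem}
The proof of Theorem~\ref{thm:rep} concerns a single bounded rv. It therefore applies unchanged to
bounded scores $S(\boldsymbol z,Y)$ and $S(\boldsymbol\beta^\intercal\boldsymbol X,Y)$, as in the
multivariate and regression settings of \citet[Corollaries~1 and~2]{MiaoPesenti2024}.

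If instead $X=S(z,Y)\ge0$ is unbounded, apply \eqref{eq:gibbs} to $\min\{X,n\}$ and let
$n\to\infty$. This gives $\eta\,\E^\Q[X]\le\ep+K_X(\eta)$ for all $\Q\in\Qs$ and $\eta>0$. If
$K_X(\eta)<\infty$ and $\KL{\Q^\eta}{\PP}=\ep$, then $\Q^\eta$ attains this bound and so remains
optimal. This is the relaxation described in their Remark~1.
\end{remark}

\subsection{Two examples}

In both examples $\A=(0,1)$ and $Y$ is uniform on $(0,1)$. The first shows that existence does not
follow from convexity and elicitability alone. Any proof has to use some property of the
uncertainty set, as we do through Lemma~\ref{lem}.

\begin{example}[Escape to an endpoint]
Let $r(y):=y$ on $(0,1)$ and $r(y):=\frac12$ elsewhere. The score $S(z,y):=z^2+2(1-z)\,r(y)$ is
smooth and strictly convex in $z$, and it is strictly consistent for $F\mapsto\int r\,dF$. If
$\Qs$ is replaced by the set of all $\Q\ll\PP$, then $J(z)=z^2+2(1-z)$, which has no minimiser in
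$\A$.
\end{example}

The second example shows that the finiteness in Definition~\ref{def:score} is needed for the
original statements as well as for ours.

\begin{example}[Infinite expected scores]\label{ex:finite}
For a measurable $h\colon\R\to[0,\infty)$, let
\[
  S(z,y):=z^2-z+\sqrt{1+z^2h(y)^2}\,.
\]
For each $y$, this is smooth and strictly convex in $z$, with a bounded derivative. If
$\int h\,dF<\infty$, the expected score has slope $-1$ at $0$ and positive slope at $1$, so it has
a unique minimiser in $\A$. Otherwise it is identically $+\infty$ and every $z$ is a minimiser.
Thus $S$ would be strictly consistent if infinite expected scores were allowed. Let $\ep=1$.
Assumption~\ref{asm} holds for both choices of $h$ below.

If $h(y)=1/y$ on $(0,1)$, then no tilt with $\eta>0$ is defined, and the representation fails.

If $h(y)=-\log y$ on $(0,1)$, then $W:=h(Y)$ is standard exponential. For $w>1$, the measure
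$(1-\frac1w)\PP+\frac1w\PP(\,\cdot\mid W>w)$ belongs to $\Qs$ by convexity of the divergence, and
under it $\sqrt{1+z^2W^2}$ has expectation at least $1-\frac1w+z$. Hence $J(z)\ge1+z^2$. On the
other hand $S(z,Y)\le1+zW$, and the bound in Remark~\ref{rem}, applied to $W$ with $\eta=\frac12$,
gives $J(z)\le1+2(1+\log2)\,z$. So $\inf J=1$ is not attained, and existence fails.
\end{example}

\section{Conclusion}

The representation, existence and uniqueness of the REF all follow from one consequence of Gibbs'
inequality, Lemma~\ref{lem}. For the centred score, the lemma shows that the exponential tilts
leave the KL ball. For chord slopes, it keeps a minimising sequence away from a missing endpoint
of the action domain. For the convexity gap, it excludes a second minimiser. The last two steps do
not use the extremal measure, and so every continuous, strictly convex and strictly consistent
score has a unique REF at every finite tolerance.

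\end{document}
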